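# Polynomial-Time Downscaling of Area Totals to Equal Pixels under the Maximum Net Revenue Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential downscaling adjusts crop prices until a local allocation rule reproduces aggregate statistics. We study rules for which the balance equations are not the optimality conditions of an entropy or transportation problem.

The main result concerns pixels of equal area, each choosing the land use of largest net revenue. Revenues are continuous, strictly increasing, piecewise linear functions of price with rational data. We prove that the least prices reproducing given sown areas can be computed exactly in polynomial time, for arbitrary positive slopes. For continuous, strictly decreasing, piecewise linear utilities, the same follows for minimum equilibrium prices in unit-demand markets and for envy-free rent division with rents of either sign.

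We also treat logit rules, assuming attainable totals, an unreported land use in every pixel, and a sign condition on cycles. We bound the number of linear systems to be solved in terms of the accuracy, the number of crops, the spread of price responses and the smallest unreported share.

**Keywords:** downscaling, gross substitutes, matching markets, rent division, matrix scaling.

## 1 Introduction

Fischer, Ermolieva, Ermoliev and van Velthuizen [10] distribute national crop statistics over a grid by alternately correcting row and column imbalances. They motivate their procedure by a behavioral principle: crops go where production value or net revenue is largest. They prove convergence by recognizing dual ascent for a cross-entropy problem.

That argument works because one coefficient, the yield, governs both a pixel's response to price and its contribution to the statistic. The two coefficients differ if the net revenue rule must reproduce sown areas. They also differ if one proportional factor per crop must reproduce production. Crops are still gross substitutes, but algorithms for matrix scaling [7] and generalized flows [13] no longer apply. The aim of this paper is to solve such balance problems efficiently.

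The net revenue problem is a matching market with imperfectly transferable utility. Its equilibria form a lattice [8]. They have an inductive characterization [1] and, for linear revenues, a formulation as a bimatrix game [11]. Piecewise linear instances can be solved by following a price path from one linear piece to the next, with directions obtained from products of slopes [2], [3], [4], [9].

The closest work is by Arunachaleswaran, Barman and Rathi [4]. They measure progress by the product of slopes along the current matching, obtain an approximation scheme polynomial in $1/\varepsilon$ by rounding the slopes, and place the exact rent division problem in PPAD $\cap$ PLS. Dütting, Henzinger and Weber [9] had earlier reported a polynomial running time for an ascending mechanism. We have not verified how their bound depends on the slopes. Proposition 2 shows that, with unrestricted slopes, the price path can have superpolynomially many pieces, so a polynomial method cannot visit them all.

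Section 2 states the problems. Section 3 proves the main result. The new observation is that the logarithmic rates of change of all prices and land rents have polynomially bounded total variation along the path. The path therefore consists of few nearly straight stretches. On each stretch the relevant slopes are nearly of product form, and a contraction built from ordinary transportation problems crosses it exactly.

Section 4 treats smooth rules of Bayesian type. Section 5 gives applications, and Section 6 concludes.

## 2 Behavioral Downscaling Problems: Motivating Examples

There are pixels $i=\overline{1,m}$, crops $j=\overline{1,n}$, and a reference use $j=0$, such as fallow. The price of use $j$ is $\beta_j$. We write $e_j$ for a unit vector.

### 2.1 Allocation by Maximum Net Revenue

Let pixels have equal area. Statistics assign $b_j\ge1$ pixels to use $j$, where the $b_j$ are integers with $\sum_{j=0}^n b_j=m$. Pixel $i$ earns $u_{ij}(\beta_j)$ from use $j$. The basic example is yield times price minus a local cost. The land rent is

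$$\pi_i=\max_j u_{ij}(\beta_j).$$

A pair $(i,j)$ attaining this maximum is *tight*. Prices $\beta$ *support* a vector of totals if some assignment of pixels along tight pairs has those totals. We seek prices with $\beta_0=0$ that support $b$.

**Assumption A.** Each $u_{ij}:\mathbb R\to\mathbb R$ is continuous and has finitely many linear pieces, all of positive slope. A routine returns the piece to the right of any rational point, with its right endpoint. We are given $K$ points that cut $\mathbb R$ into intervals on each of which every $u_{ij}$ is convex or concave. These points and all slopes, intercepts and kinks are ratios of integers of absolute value at most $2^\ell$.

For explicitly listed functions, the kinks can serve as the $K$ points. In general the number of pieces may be exponential in $\ell$.

### 2.2 Allocation by Rules of Bayesian Type

Now let pixel $i$ have area $a_i>0$ and a prior distribution $q_{ij}\ge0$ with $q_{i0}>0$. Let $c_{ij}>0$ be its response to price and $d_{ij}\ge0$ its contribution to the statistic. With $\beta_0=0$, we seek a solution of

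$$S_j(\beta):=\sum_i a_id_{ij}y_{ij}=b_j,\quad j=\overline{1,n},\qquad y_{ij}=\frac{q_{ij}e^{c_{ij}\beta_j}}{\sum_{k=0}^n q_{ik}e^{c_{ik}\beta_k}},\tag{1}$$

where $b_j>0$. The cross-entropy rule of [10] has $c=d$. Area totals correspond to $d\equiv1$, and the proportional rule to $c\equiv1$.

### 2.3 The Transportation Case

Return to Section 2.1 and put $b^k=b+e_0-e_k$ for $k=\overline{0,n}$. Call $\beta$ *rooted* if it supports every $b^k$. When all slopes equal one, rooted prices are the classical marginal values [14].

**Lemma 1.** Allow only pairs in a set $E$ on which every $b^k$ can be met. Let the revenues be $v_{ij}+z_j$. Let $W_k$ be the largest $v$-weight of an assignment in $E$ with totals $b^k$. Then $z$ is rooted if and only if

$$z_k=z_0+W_k-W_0,\qquad k=\overline{0,n}.\tag{2}$$

**Proof.** A tight assignment is optimal for its totals. If $z$ is rooted, then $W_k+b^k\cdot z=\sum_i\pi_i$ for all $k$, which gives (2).

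It remains to find one rooted vector, since adding a constant preserves rootedness. Take an optimal assignment $\sigma$ for $b$. For each $(i,j)\in E$, draw an arc $j\to\sigma(i)$ of length $v_{ij}-v_{i\sigma(i)}$. Optimality excludes positive cycles. Comparing $\sigma$ with an assignment for $b^k$ shows that $k$ is reachable from $0$.

Let $z_k$ be the greatest length of a path from $0$ to $k$. Then $\sigma$ is tight. Shifting pixels along a longest simple path to $k$ gives a tight assignment for $b^k$. ∎

## 3 A Sequential Method for the Net Revenue Rule

We follow the rooted prices $\beta(t)$ with $\beta_0=t$ as $t$ increases to zero. Put $\theta=1+1/(20m)$ and $B=2\cdot4^{(\ell+1)n}$. The *grid* is $\delta\mathbb Z$, where $\delta=H^{-2}$ and $H$ is the integer in Lemma 2 below.

**Step 1.** Replace each $u_{ij}$ on $(-\infty,-B]$ by its continuous extension of slope one. Apply Lemma 1 to these lines. Choose an integer $t_0<0$ of polynomial length so that the rooted vector with $\beta_0=t_0$ has all coordinates at most $-B$. Set $t=t_0$. A similar start is used in [4].

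**Step 2.** At $\beta=\beta(t)$, let $c_{ij}$ be the right slope of $u_{ij}$ and $E$ the set of tight pairs. Compute $z$ from (2) with $v_{ij}=\ln c_{ij}$ and $z_0=0$. Put

$$r_j=e^{z_j},\qquad \rho_i=\max_{j:(i,j)\in E}c_{ij}r_j.$$

Call a tight pair *persistent* if $c_{ij}r_j=\rho_i$. An *elementary move* advances $\beta$ in the direction $r$ until a nonpersistent pair becomes tight or a price reaches a kink.

**Step 3.** Define

$$E'=\{(i,j):\ \theta^{-3}\le c_{ij}r_j/\rho_i\le\theta^3\}.$$

For $(i,j)\in E'$, put

$$v_{ij}(x)=\frac{u_{ij}(\beta_j+r_jx)-\pi_i}{\rho_i}-x.\tag{3}$$

Use this formula from $x=0$ up to the first point where the right slope of $u_{ij}$ leaves $[c_{ij}/\theta,\theta c_{ij}]$. Extend $v_{ij}$ continuously by constants outside this interval.

A *trial* at a grid point $t'\in(t,0]$ iterates, from $z=0$, the map

$$\Psi_k(z)=t'-t+W_k(z)-W_0(z),\qquad k=\overline{0,n}.\tag{4}$$

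Here $W_k(z)$ is the optimal value on $E'$ for totals $b^k$ and weights $v_{ij}(z_j)$. After the polynomial number of iterations specified in Lemma 4, round each $\beta_j+r_jz_j$ to a nearest fraction with denominator at most $H^3$. The trial *succeeds* if the resulting vector is rooted and has reference price $t'$.

**Step 4.** If the trial at $0$ succeeds, return its vector. Otherwise, counting $t$ as a success, use bisection to find a grid point $t'\ge t$ with success at $t'$ and failure at $t'+\delta\le0$. Pass from $\beta(t')$ to $\beta(t'+\delta)$ by elementary moves, cutting the last one short. Set $t=t'+\delta$. Return $\beta(t)$ if $t=0$, and otherwise go to Step 2.

**Proposition 1.** Under Assumption A, the procedure returns the componentwise least price vector with $\beta_0=0$ that supports $b$, together with a supporting assignment. Step 4 is executed $O(m^3n(K+1)\ell)$ times. The numbers of bit operations and calls to the routine are polynomial in $m$, $K$ and $\ell$.

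Part (a) of the next lemma is the comparison argument of [8]. The direction in Step 2 goes back to [2], [3].

**Lemma 2.**

(a) If $\beta$ is rooted, $\beta'$ supports $b$, and $\beta_0\le\beta'_0$, then $\beta\le\beta'$.

(b) For each $t\ge t_0$ there is exactly one rooted vector $\beta(t)$ with $\beta_0=t$. The functions $\beta(t)$ and $\pi(t)$ are continuous and piecewise linear, with right derivatives $r$ and $\rho$.

(c) One can compute an integer $H$ of polynomial length with two properties. Every finite elementary move ends at a value of $t$ with denominator at most $H$. At grid points, the coordinates of $\beta(t)$ have denominators at most $H^3$.

(d) The vector $\beta(0)$ is rooted for the unmodified revenues.

**Proof.** (a) Suppose $U=\{j:\beta_j>\beta'_j\}$ contains some $k$. It does not contain $0$. If pixel $i$ is assigned to $j\in U$ at $\beta'$, then for every $l\notin U$,

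$$u_{ij}(\beta_j)>u_{ij}(\beta'_j)\ge u_{il}(\beta'_l)\ge u_{il}(\beta_l).$$

Every tight assignment at $\beta$ therefore puts at least $\sum_{j\in U}b_j$ pixels in $U$. This contradicts support of $b^k$.

(b), (c) At a rooted vector, the bipartite graph of tight pairs is connected. Otherwise some component contains a crop $k$ but not use $0$, and its number of pixels cannot agree with both $b$ and $b^k$.

Thus $\beta$ and $\pi$ are determined from $t$ by the equations $\pi_i=u_{ij}(\beta_j)$ on a spanning tree. A choice of tree and linear pieces gives affine functions of $t$. There are finitely many choices. Their coefficients have a common polynomial bound on length, because each results from at most $m+n$ substitutions.

Inside an elementary move, the tight pairs are exactly the persistent pairs. By Lemma 1 these carry assignments for all $b^k$. Prices remain rooted during the move and, by continuity, at its end.

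The endpoint solves a nontrivial linear equation formed from the affine functions above and a kink or a revenue piece. It therefore lies in a finite set of rationals of polynomial length. Successive moves cover $[t_0,\infty)$, and (a) gives uniqueness. Choose $H$ to bound the denominators of these endpoints and the common denominator of each affine function. This proves (c).

(d) For the original revenues, $u_{ij}(x)=u_{ik}(x')$ implies $|x|+2\le4^{\ell+1}(|x'|+2)$. Proceed along a spanning tree from $\beta_0=0$. At each stage the original equation has its solution in $[-B,B]$, where nothing was modified. By strict monotonicity it is also the solution of the modified equation. Hence $\beta(0)\in[-B,B]^{n+1}$. ∎

Regard $c_{ij}$, $r_j$ and $\rho_i$ as functions of $t$. Let $V(t)$ be the sum of the total variations of all $\ln c_{ij}$ on $[t_0,t]$. Put

$$\varphi=\sum_i\ln\rho_i-\sum_jb_j\ln r_j.$$

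Let $\mathcal F$ be the family of the $m+n+1$ functions $\varphi+\ln r_k$ and $\varphi+\ln\rho_i$. Since $r_0=1$, it includes $\varphi$. Define

$$\Phi=V+\sum_{f\in\mathcal F}(f+2V).$$

**Lemma 3.** For every $f\in\mathcal F$, the function $f+2V$ is nondecreasing. Moreover, $\Phi(0)-\Phi(t_0)=O(m^2n(K+1)\ell)$.

**Proof.** Every tight pair satisfies

$$\ln c_{ij}\le\ln\rho_i-\ln r_j,\tag{5}$$

with equality if it is persistent.

Attach to $f$ a list $A$ of pairs persistent at $t$. For $f=\varphi+\ln r_k$, take an assignment with totals $b^k$. For $f=\varphi+\ln\rho_i$, take a pair $(i,k)$ together with an assignment with totals $b^k$. In the latter list pixel $i$ occurs twice, and the totals are $b+e_0$. In both cases the right side of (5), summed over $A$, equals $f$. Hence

$$f(t)=\sum_A\ln c_{ij}(t).\tag{6}$$

The functions $f$ and $V$ change only at the ends of elementary moves. Let a move run from $t$ to $t'$. The list $A$ is still tight at $t'$, and no pair occurs in it more than twice. By (5) and (6),

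$$f(t')\ge\sum_A\ln c_{ij}(t')\ge f(t)-2\big(V(t')-V(t)\big).$$

This proves monotonicity.

By (6), $|f|\le(m+1)\ell$. Prices increase, and each slope is monotone on each of at most $K+2$ price intervals. Thus $V=O(mn(K+1)\ell)$, which gives the bound on $\Phi$. ∎

**Lemma 4.** If $\Phi(t')-\Phi(t)<\ln\theta$, then the trial from $t$ at $t'$ succeeds, with $O(m\ell+\ln H+\ln|t_0|)$ iterations of (4).

**Proof.** On $E'$, every slope of $v_{ij}$ has absolute value at most $\theta^4-1\le1/(4m)$. An assignment has $m$ pairs, so each $W_k(z)$ has Lipschitz constant $1/4$ in the maximum norm. Thus $\Psi$ is a contraction with constant $1/2$.

Between $t$ and any point of $[t,t']$, each summand of $\Phi$ increases by an amount in $[0,\ln\theta)$. Every $\ln r_j$ and $\ln\rho_i$ is a difference of two summands, and $V$ bounds the change of every $\ln c_{ij}$. So all of $r_j$, $\rho_i$ and $c_{ij}$ stay within a factor $\theta$ of their values at $t$. In particular, the pairs persistent at $t'$ belong to $E'$.

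Put $z_j^*=(\beta_j(t')-\beta_j(t))/r_j(t)$. Formula (3) is valid at $z_j^*$, and gives

$$v_{ij}(z_j^*)+z_j^*=\frac{u_{ij}(\beta_j(t'))-\pi_i(t)}{\rho_i(t)}.$$

For each pixel, the right side ranks the uses exactly as its true revenues do. The pairs persistent at $t'$ carry assignments for all $b^k$. Hence $z^*$ is rooted for the transportation problem on $E'$ with weights $v_{ij}(z_j^*)$. Lemma 1 yields $\Psi(z^*)=z^*$.

We have $\|z^*\|_\infty\le2|t_0|$, and $r_j\le2^{O(m\ell)}$ by (6). The stated number of iterations, each rounded to polynomially many digits, therefore locates $\beta(t')$ with error less than $H^{-6}/2$. Distinct fractions with denominators at most $H^3$ differ by at least $H^{-6}$. By Lemma 2(c), the final rounding recovers $\beta(t')$ exactly. ∎

**Proof of Proposition 1.** A successful trial gives $\beta(t')$ by uniqueness. Bisection keeps a successful left endpoint and a failed right endpoint, so it does not require success to be monotone in $t'$.

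By Lemma 4, failure at $t'+\delta$ implies $\Phi(t'+\delta)\ge\Phi(t)+\ln\theta$. Lemma 3 now bounds the number of executions of Step 4. Distinct endpoints of elementary moves differ by at least $\delta$, so two moves suffice in each execution.

Each bisection makes $O(\ln(H|t_0|))$ trials. The breakpoints needed in (3) are found by bisection on the intervals of convexity or concavity. Rounding uses continued fractions. Testing rootedness requires $n+1$ bipartite matching computations, which also supply the assignment.

Step 2 needs no logarithms. The shortest augmenting path method can be run multiplicatively, with labels that are products and quotients of $O(m)$ slopes. All numbers have polynomial length.

Finally, Lemma 2(d) and Lemma 2(a), applied to the original revenues, show that $\beta(0)$ is the least supporting vector. ∎

**Remark 1.** It is observed in [10, Remark 4] that yields of product form reduce to the transportation case by rescaling. The proof above uses this observation locally, through $c_{ij}\approx\rho_i/r_j$ on $E'$. Lemma 3 shows that polynomially many such approximations cover the whole path.

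**Proposition 2.** There are instances with linear revenues, $b_j\equiv1$ and data of polynomial length whose rooted path $(\beta(t),\pi(t))$ has $m^{\Omega(\log m)}$ linear pieces.

**Proof.** By [6], [16], there are acyclic digraphs on $N$ vertices whose source–sink distance has $N^{\Omega(\log N)}$ linear pieces as a function of $\lambda$. The arc lengths are affine in $\lambda$, with integer coefficients of polynomial length.

Take tails as rows and heads as columns, with zero cost on the diagonal and prohibitive cost on missing arcs. After changing signs, we obtain an assignment problem with weights $v_{ij}+\lambda\gamma_{ij}$ whose optimal value has as many pieces. Choose a rational $\lambda$ of polynomial length inside each piece.

Put $u_{ij}(x)=v_{ij}+(1+\varepsilon\gamma_{ij})x$, $t=\lambda/\varepsilon$ and $\beta_j(t)=t+z_j$. Then

$$u_{ij}(\beta_j)=t+z_j+v_{ij}+\lambda\gamma_{ij}+\varepsilon\gamma_{ij}z_j.$$

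If all $\varepsilon|\gamma_{ij}|\le1/2$, the spanning tree equations give $|z_j|\le2^{\mathrm{poly}(m)}$, uniformly in $\varepsilon$. For a suitable $\varepsilon=2^{-\mathrm{poly}(m)}$, every tight assignment for $b$ is therefore optimal for the weights $v+\lambda\gamma$.

The integers $\sum_A\gamma_{ij}$ differ between the chosen values of $\lambda$. For such a small $\varepsilon$, so do the values $\varphi=\sum_A\ln(1+\varepsilon\gamma_{ij})$. Since $\varphi$ is determined by the direction of the path, these points lie on different pieces. ∎

## 4 Sequential Methods for Rules of Bayesian Type

We now consider (1) in real arithmetic with exponentials. Coordinate updates are known to converge for related matching equations [12]. Our purpose is to bound the work needed for high accuracy.

Assume that (1) has a solution $\beta^*$, and put $s=\min_i y_{i0}(\beta^*)$. Choose the price units so that $1/\chi\le c_{ij}\le1$ for all crops.

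Consider distinct crops $j_1,\dots,j_k$, with $j_{k+1}=j_1$, and pixels $i_1,\dots,i_k$, not necessarily distinct, with all $q_{i_lj_l}q_{i_lj_{l+1}}>0$. Call the data *concordant* if every such cycle satisfies

$$\Big(\prod_l c_{i_lj_l}-\prod_l c_{i_lj_{l+1}}\Big)\Big(\prod_l d_{i_lj_l}-\prod_l d_{i_lj_{l+1}}\Big)\ge0.\tag{7}$$

This holds if $c=d$, if $c\equiv1$, or if $d\equiv1$. It is an instance of the sign conditions for injectivity studied in [15].

For $0\le j<k\le n$ with $q_{ij}q_{ik}>0$, put

$$D_{ijk}=d_{ij}e_j-d_{ik}e_k,\qquad C_{ijk}=c_{ij}e_j-c_{ik}e_k,$$

where now the vectors lie in $\mathbb R^n$ and $e_0=0$. For an increment $h$ with $h_0=0$, put $t_{ij}=c_{ij}h_j$ and

$$w_{ijk}(h)=a_iy_{ij}y_{ik}\frac{\int_0^1e^{xt_{ij}+(1-x)t_{ik}}dx}{\sum_l y_{il}e^{t_{il}}},\qquad M(h)=\sum w_{ijk}(h)D_{ijk}C_{ijk}^{T}.$$

The change in $y_{ij}$ equals $\sum_k y_{ij}y_{ik}(e^{t_{ij}}-e^{t_{ik}})/\sum_ly_{il}e^{t_{il}}$. Therefore

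$$S(\beta+h)-S(\beta)=M(h)h.\tag{8}$$

Put $\eta=1/(32n)$ and consider the following secant procedure.

**Step 1.** For each crop choose $\beta_j$ so that $\sum_i a_id_{ij}(q_{ij}/q_{i0})e^{c_{ij}\beta_j}\in[b_j/4,b_j/2]$. Set $k=0$.

**Step 2.** Put $g=b-S(\beta)$ and $\nu=\|M(0)^{-1}g\|_\infty$. Put $\tau=1$ if $\nu\le\eta$, and $\tau=\eta/(2\nu)$ otherwise.

**Step 3.** Iterate $F(h)=\tau M(h)^{-1}g$ from $h=0$. If $\tau=1$, make $\lceil\log_4(1/\varepsilon)\rceil$ iterations and return $\beta+h$. Otherwise make $k+1$ iterations, replace $\beta$ by $\beta+h$, increase $k$ by one, and go to Step 2.

**Proposition 3.** For concordant data with $q_{i0}>0$ and attainable totals, the solution $\beta^*$ is unique. For $0<\varepsilon<1$, the procedure finds it within $\varepsilon$ in the maximum norm after solving

$$O\big(n^4\chi^2\ln^2(4/s)+\ln(1/\varepsilon)\big)$$

linear systems of order $n$. Each is formed in $O(mn^2)$ operations.

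**Lemma 5.** For concordant data and any positive weights $w$, the matrix $M$ is invertible. Each entry of $M^{-1}$ is a ratio of polynomials in $w$ of degree at most $n$ with nonnegative coefficients.

**Proof.** By the Cauchy–Binet formula, each coefficient of a principal minor of $M$ is a product of corresponding minors of the matrices $D$ and $C$ with the columns defined above.

Expand both minors along any row or column in which the minor of $C$ has just one nonzero entry. This extracts a factor $c_{ij}d_{ij}\ge0$. Repeat. Unless the product vanishes, what remains has two entries in each row and column of $C$, and so splits into cycles. Each cycle contributes a factor (7). Thus all coefficients are nonnegative.

One coefficient is positive: take, for each crop $j$ involved, a column $(i,0,j)$ with $q_{ij}d_{ij}>0$. Such a column exists because $b_j>0$ is attained.

So $M$ has positive principal minors and nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse [5, Chapter 6]. Its cofactors are therefore nonnegative for all $w\ge0$. They are homogeneous and multi-affine in $w$. Setting all variables outside one monomial to zero shows that each coefficient is nonnegative. ∎

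**Proof of Proposition 3.** By (8) and Lemma 5, $S(\beta)\le b$ implies $\beta\le\beta^*$. This gives uniqueness.

Each $\ln w_{ijk}$ is $2$-Lipschitz in $h$. By Lemma 5, each $\ln F_j$ is $4n$-Lipschitz when $g>0$. Since $\|F(0)\|_\infty\le\eta$, the map $F$ sends $[0,2\eta]^n$ into itself, with Lipschitz constant $8n\eta=1/4$. By (8), its fixed point $h^*$ satisfies

$$S(\beta+h^*)=S(\beta)+\tau g.$$

This justifies the stopping step.

We claim that $g\ge4^{-k}b/2$ in round $k$. Initially this follows from $y_{ij}=y_{i0}(q_{ij}/q_{i0})e^{c_{ij}\beta_j}$. In a nonfinal round, $\tau<1/2$ and $\xi=\|h-h^*\|_\infty\le4^{-k}/32$. Each $\ln S_j$ is $2$-Lipschitz, so the new residual is at least $g/2-4\xi b\ge4^{-k-1}b/2$.

Every nonfinal round has $h\ge0$ and $\|h\|_\infty\ge e^{-1/4}\eta/2>\eta/3$. If $\beta^0$ is the starting point, then

$$b_j=S_j(\beta^*)\ge s\,\frac{b_j}{4}\,e^{(\beta_j^*-\beta_j^0)/\chi}.$$

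Hence $\|\beta^*-\beta^0\|_1\le n\chi\ln(4/s)$, and there are at most $96n^2\chi\ln(4/s)$ nonfinal rounds. Round $k$ solves $O(k+1)$ systems. ∎

**Remark 2.** Concordance is necessary if uniqueness is to hold for all attainable totals, all priors with the given support, and all subdivisions of pixels. Suppose a cycle violates (7). Create equal small subpixels whose priors are nearly concentrated on its pairs of crops. Create one more on $\{0,j\}$, with $d_{ij}>0$, for each other crop $j$. Concentrate the remaining priors nearly on use $0$.

The Jacobian determinant of $S$ at $0$ is then negative. For very negative prices it is positive, by row diagonal dominance. An injective $C^1$ map of $\mathbb R^n$ cannot have Jacobian determinants of both signs.

The proportional rule $c\equiv1$ admits a much sharper bound. It scales two matrices, $(q_{ij})$ and $(d_{ij}q_{ij})$, with common multipliers, prescribing the row sums of the first and the column sums of the second. In the variables $p_j=e^{-\beta_j}$, equation (1) reads $p=G(p)$, where

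$$G_j(p)=\frac1{b_j}\sum_i\frac{a_id_{ij}q_{ij}}{q_{i0}+\sum_{k\ge1}q_{ik}/p_k}.$$

**Proposition 4.** Let $c\equiv1$ and $q_{i0}>0$, and let $p^*$ solve $p=G(p)$. The undamped Newton method for this equation, started at $p_j^0=b_j^{-1}\sum_i a_id_{ij}q_{ij}/q_{i0}$, decreases to $p^*$. The relative errors $\epsilon_k=\max_j(1-p_j^*/p_j^k)$ satisfy

$$\epsilon_0\le1-s,\qquad \epsilon_{k+1}\le\epsilon_k^2.$$

**Proof.** Products and quotients of vectors are taken componentwise. Harmonic means are concave and increasing, so both $G$ and $G^\dagger(z)=1/G(1/z)$ are concave. Clearly $G(p^0)\le p^0$ and $sp^0\le p^*\le p^0$.

Suppose the current iterate satisfies $G(p)\le p$ and $p^*\le p$. Rescale coordinates so that $p=\mathbf 1$. This preserves both concavity properties and the Newton step. Put

$$f=G(\mathbf 1)\le\mathbf 1,\qquad A=G'(\mathbf 1)\ge0,\qquad \omega=f-A\mathbf 1.$$

Since $q_{i0}>0$, we have $\omega>0$, and hence $(I-A)^{-1}\ge0$. The next iterate solves $p'=Ap'+\omega$. Concavity gives $G(x)\le Ax+\omega$, so $p^*\le p'\le\mathbf 1$ and $G(p')\le p'$. This much is the classical monotone Newton argument [17].

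Now put $v=1/p^*$ and $\mu=\max_jv_j$. Concavity of $G^\dagger$ gives

$$v=G^\dagger(v)\le(Av+\omega)/f^2.$$

For $x=(2\mu\mathbf 1-v)/(2\mu-1)$ it follows that

$$(2\mu-1)(Ax+\omega)=2\mu f-(Av+\omega)\le2\mu f-f^2v\le2\mu\mathbf 1-v.$$

The last inequality is $(1-f_j)(2\mu-(1+f_j)v_j)\ge0$. Thus $Ax+\omega\le x$, and so $p'\le x$. Consequently

$$\frac{p_j'}{p_j^*}\le\frac{v_j(2\mu-v_j)}{2\mu-1}\le\frac{\mu^2}{2\mu-1}.$$

This says that $1-p_j^*/p_j'\le(1-1/\mu)^2$. ∎

**Remark 3.** Ordinary scaling of a positive matrix is the case $d\equiv1$, with any one column serving as use $0$.

## 5 Applications

In the first two applications, utilities $U_{kg}(p)$ are explicitly listed piecewise linear functions on $\mathbb R$. They are continuous and strictly decreasing, with rational data.

**Unit-demand markets.** Let buyer $k=\overline{1,n}$ obtain $U_{kg}(p)$ from good $g$ at price $p$, and zero from buying nothing. In a competitive equilibrium, each buyer takes a best option, prices are nonnegative, and unsold goods have price zero. *The minimum equilibrium prices can be computed exactly in polynomial time.* These prices define the strategy-proof mechanism of [8].

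To see this, treat buyers as crops with $b_k=1$, and goods as pixels with $u_{gk}(x)=U_{kg}^{-1}(-x)$. Add $n+1$ dummy pixels with $u_{ik}(x)=x$. Give every pixel $u_{i0}(x)=x$, and put $b_0=m-n$.

Suppose $\beta$ supports $b$ and $\beta_0=0$. Some dummy takes use $0$, so $\beta_k\le0$, with equality if buyer $k$ receives a dummy. The prices $p_g=\pi_g$ are nonnegative and vanish on unsold goods. Also $U_{kg}(p_g)\le-\beta_k$, with equality on assigned pairs. Thus $p$ is an equilibrium with buyer utilities $-\beta_k$. Conversely, every equilibrium has this form. Since $\pi$ is nondecreasing in $\beta$, Proposition 1 gives the minimum prices.

**Rent division.** Let $m$ tenants share $m$ rooms and a rational total rent $R$. *An exactly envy-free assignment and rents summing to $R$ can be computed in polynomial time, if rents may have either sign.*

Treat tenants as pixels and rooms as uses, with $b_j=1$ and $u_{ij}(x)=U_{ij}(-x)$. For every $t$, the rents $-\beta(t)$ are envy-free. Proposition 1, applied after shifting $u_{i0}$, evaluates $\beta(t)$ at any rational $t$.

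The function $\sum_j\beta_j(t)$ is continuous with slope at least one. It takes the value $-R$ at a point of polynomial length, because that point solves a spanning tree equation. Bisection and continued fractions find it exactly. This replaces the approximation of [4] by an exact solution for this form of the problem.

**Nonlinear revenues.** Suppose each revenue is convex or concave, has slopes in $[2^{-\ell},2^\ell]$, and is linear outside $[-2^\ell,2^\ell]$. Suppose also that its values at rational points are rational and computable in polynomial time.

Interpolate on a dyadic grid with mesh between $\varepsilon2^{-\ell-2}$ and $\varepsilon2^{-\ell-1}$. This changes revenues by at most $\varepsilon/2$. The interpolants satisfy Assumption A with $K=0$ and data of polynomial length, and need not be listed. Proposition 1 then gives an assignment with exact totals in which every pixel is within $\varepsilon$ of its best revenue. The time is polynomial in $m$, $\ell$ and $\ln(1/\varepsilon)$.

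## 6 Concluding Remarks

For equal pixels, the maximum net revenue rule can be fitted exactly to area statistics in polynomial time. Total variation of the logarithmic price rates takes the place of an objective function in the analysis.

The method is not strongly polynomial. Integer pixel areas can be handled by subdivision, in time polynomial in the total area, but arbitrary areas written in binary are not covered. The bounds of Section 4 count real arithmetic steps and depend on $\ln(1/s)$ and, in Proposition 3, on $\chi$. They are not bounds in the input length alone. We have not optimized the exponents or tested the procedures on spatial data.

## References

[1] Alaei, S., Jain, K., Malekian, A. (2016): Competitive Equilibria in Two-Sided Matching Markets with General Utility Functions. Operations Research 64.

[2] Alkan, A. (1989): Existence and Computation of Matching Equilibria. European Journal of Political Economy 5.

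[3] Alkan, A., Demange, G., Gale, D. (1991): Fair Allocation of Indivisible Goods and Criteria of Justice. Econometrica 59.

[4] Arunachaleswaran, E.R., Barman, S., Rathi, N. (2019): Fully Polynomial-Time Approximation Schemes for Fair Rent Division. Proceedings of SODA.

[5] Berman, A., Plemmons, R.J. (1994): Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia.

[6] Carstensen, P.J. (1983): The Complexity of Some Problems in Parametric Linear and Combinatorial Programming. Ph.D. thesis, University of Michigan.

[7] Cohen, M.B., Mądry, A., Tsipras, D., Vladu, A. (2017): Matrix Scaling and Balancing via Box Constrained Newton's Method and Interior Point Methods. Proceedings of FOCS.

[8] Demange, G., Gale, D. (1985): The Strategy Structure of Two-Sided Matching Markets. Econometrica 53.

[9] Dütting, P., Henzinger, M., Weber, I. (2015): An Expressive Mechanism for Auctions on the Web. ACM Transactions on Economics and Computation 4.

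[10] Fischer, G., Ermolieva, T., Ermoliev, Y., van Velthuizen, H. (2006): Sequential Downscaling Methods for Estimation from Aggregate Data. Interim Report IR-06-002, IIASA, Laxenburg.

[11] Galichon, A., Jacquet, A. (2024): The Matching Problem with Linear Transfers Is Equivalent to a Hide-and-Seek Game. Preprint.

[12] Galichon, A., Kominers, S.D., Weber, S. (2019): Costly Concessions: An Empirical Framework for Matching with Imperfectly Transferable Utility. Journal of Political Economy 127.

[13] Jiang, S., Kapralov, M., Li, L., Sidford, A. (2025): Generalized Flow in Nearly-linear Time on Moderately Dense Graphs. arXiv:2510.17740.

[14] Leonard, H.B. (1983): Elicitation of Honest Preferences for the Assignment of Individuals to Positions. Journal of Political Economy 91.

[15] Müller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A., Dickenstein, A. (2016): Sign Conditions for Injectivity of Generalized Polynomial Maps with Applications to Chemical Reaction Networks and Real Algebraic Geometry. Foundations of Computational Mathematics 16.

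[16] Mulmuley, K., Shah, P. (2001): A Lower Bound for the Shortest Path Problem. Journal of Computer and System Sciences 63.

[17] Ortega, J.M., Rheinboldt, W.C. (1970): Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York.
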